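# Surrogate Duality with Several Reverse Quasiconvex Constraints: The Convex Sets That Admit It

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize a quasiconvex function over a nonempty closed convex set $C\subset\mathbb R^n$ under $m$ reverse quasiconvex constraints, all functions being upper semicontinuous. We ask which sets $C$ can be described by convex inequalities so that Suzuki's surrogate duality formula holds for all such problems. For $m=1$, every set can. For each $m\ge2$, this is possible if and only if $C$ is polyhedral at its non-extreme points and valid affine inequalities lift from its exposed faces of dimension at least two. In general, the worst case requires exactly $\min\{m,s(C)\}$ surrogate constraints, where $s(C)$ depends only on $C$ and satisfies the sharp bound $s(C)\le\max\{1,\dim C-1\}$. The proof rests on a Helly-type theorem for the aggregation of affine inequalities.

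*Mathematics Subject Classification.* Primary: 90C26; Secondary: 49N15, 52A20.

*Key words and phrases.* Reverse quasiconvex constraint, Surrogate duality, Evenly convex set, Facial reduction.

## 1. Introduction

Consider the minimization of a quasiconvex function $f$ over

$$A=\{x\in C\mid h_1(x)\ge0,\dots,h_m(x)\ge0\},\qquad C=\{x\in\mathbb R^n\mid \forall i\in I,\ g_i(x)\le0\},\tag{1.1}$$

where the $g_i$ are convex and the $h_j$ are quasiconvex. We assume that $f$ and the $h_j$ are upper semicontinuous (usc). The set $A$ need not be convex. It is, however, a union of convex sets, each obtained by replacing every reverse constraint with an affine inequality.

Suzuki [13] starts from a constraint set with a family of reverse constraints, and develops a duality theory for the case of one. In his surrogate duality theorem [13, Theorem 5.1], the constraints of each linearized problem are aggregated into a single inequality. The theorem assumes the closed cone constraint qualification of Suzuki and Kuroiwa [14] for *every* linearization, including those which only touch $C$. This suggests the following question.

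> Which sets $C$ can be described by convex inequalities so that this duality holds for all objectives and all reverse constraints? Does the answer depend on the number of reverse constraints?

We answer this question for all nonempty closed convex sets, bounded or not. For $m=1$, every set qualifies. For each $m\ge2$, the qualifying sets are exactly those with the following two properties.

**(P)** $C$ is polyhedral at each of its points that is not an extreme point.

**(L)** Whenever an affine function $b$ is nonnegative on $C$ and the face $F=\{x\in C\mid b(x)=0\}$ has dimension at least two, every affine function $w$ that is nonnegative on $F$ satisfies $w+Mb\ge0$ on $C$ for some $M\ge0$.

This class contains polyhedra, strictly convex sets and planar sets. It contains no nonpolyhedral cone.

We also determine what is needed outside this class. We attach to $C$ an integer $s(C)$ and prove that $\min\{m,s(C)\}$ surrogate constraints suffice when $C$ is described by its distance function. With fewer, there is a feasible problem that has a duality gap for every description of $C$. The main step is a Helly-type theorem: if every system of $k+1$ affine inequalities can be aggregated into $k$ inequalities over $C$, in the sense of Definition 3.2, then so can every finite system.

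Duals with several surrogate constraints go back to Greenberg and Pierskalla [5] and Glover [4]; see also [11]. The qualification in [14] is necessary and sufficient for one given consistent system, whereas our conditions concern the set $C$ and all systems at once. Our proofs use the facial reduction of Borwein and Wolkowicz [1]. For a given conic system, its length is related to infeasibility certificates in [9] and to faces of a linear image in [3, 16].

We show in addition that (P) and (L) hold exactly when all planar images of the intersections of $C$ with open halfspaces are evenly convex. This is an analogue of the projection criteria for polyhedrality of Mirkil [10] and Klee [6]. The link between evenly convex projections and open separation goes back to Klee [7]; see also [8]. To our knowledge, the characterization by (P) and (L), the planar criterion and the Helly-type theorem are new.

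Section 2 collects known facts. Section 3 linearizes the reverse constraints and studies lifting. Section 4 proves the Helly-type theorem and the geometric characterization. Section 5 gives the duality theorems.

## 2. Preliminaries

Throughout, $C$ is a nonempty closed convex subset of $\mathbb R^n$, and $d_C$ is its distance function. We write $\operatorname{cl}$, $\operatorname{ri}$ and $\operatorname{aff}$ for closure, relative interior and affine hull. The set of finite nonnegative combinations of a set of vectors or functions is denoted by $\operatorname{cone}$. We abbreviate $\{x\mid a(x)\le0\}$ to $\{a\le0\}$, and similarly for other relations. For a cone $Q$, we put $Q^*=\{b\mid\forall q\in Q,\ \langle b,q\rangle\ge0\}$.

A set is *evenly convex* if each point outside it is omitted by some open halfspace containing it. The set $C$ is *polyhedral at* $x\in C$ if $\operatorname{cone}(C-x)$ is polyhedral. In that case the cone is generated by finitely many points of $C-x$, so $C$ coincides with $x+\operatorname{cone}(C-x)$ near $x$.

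Let $X$ be convex and let $U$ be an open set meeting $X$. We often use two elementary facts.

- We have $\operatorname{aff}(X\cap U)=\operatorname{aff}X$.
- An affine function that is nonnegative on $X\cap U$ and has a zero there is nonnegative on $X$, because a local minimum on $X$ is global.

The next lemma records two standard consequences of separation.

**Lemma 2.1.** *Let $X\subset\mathbb R^n$ be nonempty and convex.*

(i) *If $a_1,\dots,a_m$ are affine and $X\cap\{a_1\le0,\dots,a_m\le0\}=\emptyset$, then some element of $\operatorname{cone}\{a_1,\dots,a_m\}$ is nonnegative and not identically zero on $X$.*

(ii) *Let $U$ be an open convex set meeting $X$, and let $w$ be affine and nonnegative on $X\cap U$. Then there is an affine $u$ with $u\le0$ on $U$ and $w+u\ge0$ on $X$. If $U=\{a<0\}$ with $a$ affine, one can take $u=\mu a$ with $\mu\ge0$.*

*Proof.* (i) A nonempty polyhedron that misses the relative interior of a nonempty convex set $Y$ can be separated from $Y$ by a hyperplane not containing $Y$ [12, Theorem 20.2]. Apply this to $-\mathbb R^m_+$ and $Y=(a_1,\dots,a_m)(X)$.

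(ii) Separate $\{(x,r)\mid x\in X,\ r\ge w(x)\}$ from the open set $U\times(-\infty,0)$. The hyperplane is not vertical, since $X\cap U\ne\emptyset$. Write it as the graph of $-u$. If $U=\{a<0\}$, Farkas' lemma gives $u\le\mu a$ on $\mathbb R^n$ for some $\mu\ge0$. □

The following criterion is also classical; compare [6, 15]. We include a proof.

**Lemma 2.2.** *Let $N\subset\mathbb R^n$ be a closed convex cone. If $N+\mathbb Rb$ is closed for every $b\in N$, then $N$ is polyhedral.*

*Proof.* We use induction on $n$, and may assume $\dim N\ge2$. Let $b\in N\setminus\{0\}$ and put $N_b=N+\mathbb Rb=\operatorname{cone}(N-b)$. If $c=c'+\tau b$ with $c'\in N$ and $\tau\in\mathbb R$, then $N_b+\mathbb Rc=N+\mathbb R(b+c')$ is closed. The induction hypothesis therefore applies to $N_b\cap b^\perp$. Hence $N_b$ is polyhedral, and $N$ coincides with $N_b$ in an open neighborhood of $b$.

Cover the unit vectors of $N$ by finitely many such neighborhoods, and let $K$ be the intersection of the corresponding cones $N_b$. Then $K$ is polyhedral, contains $N$, and coincides with $N$ near each nonzero point of $N$. Suppose that $p\in K\setminus N$, and choose $q\in N\setminus\mathbb Rp$. The last point of $[q,p]$ in $N$ is nonzero, and $K$ differs from $N$ in each of its neighborhoods. This contradiction gives $N=K$. □

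## 3. Reverse quasiconvex constraints and lifting

Call $h\colon\mathbb R^n\to[-\infty,\infty]$ *admissible* if it is usc, quasiconvex and negative somewhere. The last condition only excludes void constraints. For admissible $h_1,\dots,h_m$, put

$$\sigma_j(z)=\sup\{\langle z,y\rangle\mid h_j(y)<0\},\qquad V=\prod_{j=1}^m\{z\in\mathbb R^n\mid\|z\|=1,\ \sigma_j(z)<\infty\}.$$

For $v=(v_1,\dots,v_m)\in V$, let $a_j^v(x)=\sigma_j(v_j)-\langle v_j,x\rangle$. The sets $\{h_j<0\}$ are nonempty, open and convex, so separation gives

$$A=\bigcup_{v\in V}A_v,\qquad A_v=C\cap\{a_1^v\le0,\dots,a_m^v\le0\}.\tag{3.1}$$

*Remark* 3.1. For $m=1$, this is the linear characterization of [13, Theorem 3.2], after normalizing $v$ and discarding the vectors whose linearized inequality has no solution in $\mathbb R^n$.

The assumption there is that $h^Q(v,\langle v,\cdot\rangle)=-h_v(\langle v,\cdot\rangle)$ is lower semicontinuous for all $v$, where $h_v(\tau)=\inf\{h(y)\mid\langle v,y\rangle\ge\tau\}$. For quasiconvex $h$, this is equivalent to upper semicontinuity of $h$. Indeed, a usc function has the same infimum over a closed halfspace as over its interior, so the nondecreasing function $h_v$ is right continuous for $v\neq0$. Conversely, suppose that $\{h<\beta\}$ contains one of its boundary points $x$, and let $v\ne0$ be an outer normal at $x$. Then $h_v(\langle v,x\rangle)<\beta\le h_v(\tau)$ for all $\tau>\langle v,x\rangle$.

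In the following definition, $U$ plays the role of a strict level set of the objective.

**Definition 3.2.** A *system* $(U;a_1,\dots,a_m)$ consists of an open convex set $U\subset\mathbb R^n$ and finitely many affine functions. It is *inconsistent on $C$* if

$$C\cap U\cap\{a_1\le0,\dots,a_m\le0\}=\emptyset.$$

It is *$k$-reducible* if there are $c_1,\dots,c_k\in\operatorname{cone}\{a_1,\dots,a_m\}$ such that $(U;c_1,\dots,c_k)$ is inconsistent on $C$. The *surrogate number* $s(C)$ is the least $k\ge1$ such that every system inconsistent on $C$ is $k$-reducible.

Theorem 4.5 will show that $s(C)$ is finite.

Let $G$ be convex, and let $b$ be affine and nonnegative on $G$. We say that an affine function $w$ *lifts to* $X\subset G$ *along* $b$ if $w+Mb\ge0$ on $X$ for some $M\ge0$. Every larger $M$ then works as well. In the rest of this section, $F$ denotes $G\cap\{b=0\}$, and all lifts are along $b$.

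**Lemma 3.3.** *Let $G$ be closed and convex, and let $x\in G$. Then $G$ is polyhedral at $x$ if and only if $w$ lifts to $G$ whenever $b$ and $w$ are affine, $b(x)=w(x)=0$, $b\ge0$ on $G$, and $w\ge0$ on $F$.*

*Proof.* Assume $x=0$, and put $Q=\operatorname{cone}G$ and $N=Q^*$. The lifting condition says that

$$(Q\cap b^\perp)^*=N+\mathbb Rb\qquad\text{for all }b\in N.\tag{3.2}$$

If $Q$ is polyhedral, this follows from Farkas' lemma.

Conversely, (3.2) and Lemma 2.2 show that $N$ is polyhedral. Hence so is $\operatorname{cl}Q=N^*$. Taking dual cones in (3.2) gives $\operatorname{cl}(Q\cap b^\perp)=(\operatorname{cl}Q)\cap b^\perp$. Each point of the polyhedral cone $\operatorname{cl}Q$ lies in the relative interior of a face of this form. A convex set contains the relative interior of its closure, so the point belongs to $Q$. Thus $Q=\operatorname{cl}Q$. □

**Lemma 3.4.** *Let $G$ be closed and convex, and let $b,w$ be affine with $b\ge0$ on $G$ and $w>0$ on $F$. Assume that $F$ is a singleton, or that $\dim F=1$ and $w$ is not constant on $F$. Then $w$ lifts to $G$.*

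*Proof.* Otherwise there are $z_l\in G$ with $w(z_l)+l\,b(z_l)<0$ for $l=1,2,\dots$. Fix $y\in F$ and put

$$y_l=y+\frac{w(y)}{w(y)-w(z_l)}(z_l-y)\in G.$$

Then $w(y_l)=0$ and $0\le b(y_l)\le w(y)/l$. A cluster point of $(y_l)$ would be a zero of $w$ in $F$, so $\|y_l\|\to\infty$. Let $d$ be a cluster point of $(y_l-y)/\|y_l-y\|$. The ray $y+\mathbb R_+d$ lies in $G$, and both $b$ and $w$ are constant on it. Thus $F$ contains a ray on which $w$ is constant, contrary to the assumption. □

**Lemma 3.5.** *Let $G$ be a closed convex set satisfying* (P) *and* (L), *and let $b$ be affine and nonnegative on $G$. Let $W$ be an open convex set meeting $F$. Then every affine $w$ that is positive on $F\cap W$ lifts to $G\cap W$.*

*Proof.* If $\dim F=0$, apply Lemma 3.4. If $\dim F\ge2$, Lemma 2.1(ii) gives an affine $u$ with $u\le0$ on $W$ and $w+u\ge0$ on $F$. By (L), $w+u$ lifts to $G$, so $w$ lifts to $G\cap W$.

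It remains to treat the case where $\ell=\operatorname{aff}F$ is a line. Suppose first that $w\ge0$ on $\ell\cap W$. Lemma 2.1(ii) gives an affine $u$ with $u\le0$ on $W$ and $w+u\ge0$ on $\ell$. Hence $w+u$ equals a constant $\gamma\ge0$ on $\ell$. By (P) and Lemma 3.3, applied at a point of $\operatorname{ri}F$, the function $w+u-\gamma$ lifts to $G$. Again $w$ lifts to $G\cap W$.

Otherwise $w$ takes both signs on $\ell\cap W$. Its unique zero on $\ell$ then lies in $W$, and therefore outside $F$. Thus $w$ is positive and nonconstant on $F$, and Lemma 3.4 applies. □

The next lemma turns a weak inequality that does not lift into a strict inequality, valid on an open part of the face, that does not lift.

**Lemma 3.6.** *Let $G$ be convex, and let $b,w$ be affine with $b\ge0$ on $G$ and $w\ge0$ on $F$. Put $Z=F\cap\{w=0\}$. Assume that $w$ does not lift to $G$, and that $\dim Z\ge1$ or $\dim F\ge2$. Then there are an open halfspace $H$ and an affine $w'$ such that*

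(i) *$H$ meets $F$ but does not contain $F$, and $w'>0$ on $F\cap H$;*

(ii) *$w'$ does not lift to $G\cap H$.*

*Proof.* Suppose that $\dim Z\ge1$. Choose distinct points $z_+,z_-\in Z$ and an affine $t$ with $t(z_\pm)=\pm1$. Then $H=\{t>0\}$ and $w'=w+t$ satisfy (i).

Assume that $w+t+Mb\ge0$ on $G\cap H$. Passing to the limit along segments ending at $z_+$, we find that $c=w+Mb$ is nonnegative on $G\cap\{t=0\}$. For each $z\in G$, one of the segments $[z,z_+]$ and $[z,z_-]$ meets $\{t=0\}$, necessarily at a point other than $z_\pm$. Since $c(z_\pm)=0$, it follows that $c(z)\ge0$. Thus $w$ lifts to $G$, a contradiction. This proves (ii).

Now suppose that $Z$ has at most one point, so that $\dim F\ge2$. Choose affinely independent $x,y_+,y_-\in F$ with $Z\subset\{x\}$, and an affine $t$ with $t(x)=0$ and $t(y_\pm)=\pm1$. With $w'=w$, both $\{t>0\}$ and $\{t<0\}$ satisfy (i). The set $G\cap\{t\ne0\}$ is dense in $G$, so at least one of these halfspaces satisfies (ii). □

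## 4. Aggregation of affine inequalities

Let $(U;a_1,\dots,a_m)$ be inconsistent on $C$, and put $K=\operatorname{cone}\{a_1,\dots,a_m\}$. Starting from $G_0=C$, define for $i\ge1$

$$N_i=\{c\in K\mid c\ge0\text{ on }G_{i-1}\cap U\},\qquad b_i\in\operatorname{ri}N_i,\qquad G_i=G_{i-1}\cap\{b_i\le0\}.$$

We call this a *reduction chain* of the system. It is facial reduction with the usual choice of relative interior certificates; compare [16, Proposition 3.5].

**Lemma 4.1.** *Let $k\ge1$, and assume that a reduction chain satisfies $G_k\cap U\ne\emptyset$.*

(i) *For $i\le k+1$, every element of $N_i$ vanishes on $G_i\cap U$, and $b_i$ is not identically zero on $G_{i-1}\cap U$.*

(ii) *For $i\le k$, we have $b_i\ge0$ on $G_{i-1}$, every element of $N_i$ vanishes on $G_i$, and $\dim G_i<\dim G_{i-1}$.*

(iii) *We have $m\ge k+1$.*

*Proof.* (i) If $c\in N_i$, then $b_i-\varepsilon c\in N_i$ for some $\varepsilon>0$. Hence $0\le\varepsilon c\le b_i$ on $G_{i-1}\cap U$, which gives the first assertion. By Lemma 2.1(i), some $c\in N_i$ is not identically zero on $G_{i-1}\cap U$, which gives the second.

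(ii) Since $G_i\cap U\ne\emptyset$, this follows from (i) and the two elementary facts in Section 2.

(iii) The function $b_i$ is not identically zero on $G_{i-1}$ for $i\le k+1$, and vanishes on $G_i$ for $i\le k$. Restricting a linear relation to $G_k,G_{k-1},\dots,G_0$ in turn shows that $b_1,\dots,b_{k+1}$ are linearly independent. They lie in the span of $a_1,\dots,a_m$. □

The following lemma is the main step. Simply truncating a long chain need not give an inconsistent system, so we change the open set and, if necessary, the last function.

**Lemma 4.2.** *Let $k\ge1$, and assume that a reduction chain satisfies $G_k\cap U\ne\emptyset$. Put $G=G_{k-1}$ and $F=G_k$. Then there are an open convex set $W$ and an affine $w$ such that*

(i) *$W$ meets $F$ but does not contain $F$, and $w>0$ on $F\cap W$;*

(ii) *$w$ does not lift to $G\cap W$ along $b_k$;*

(iii) *the system $(W;b_1,\dots,b_k,w)$ is inconsistent on $C$ and is not $k$-reducible.*

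*Proof.* By Lemma 4.1, $b_k\ge0$ on $G$ and $F=G\cap\{b_k=0\}$. Put $w_0=b_{k+1}$. This function does not lift to $G\cap U$. Otherwise some $w_0+Mb_k$ would belong to $N_k$, so $w_0$ would vanish on $F\cap U$, contrary to Lemma 4.1(i). We construct $W$ and $w$ in two cases.

*Case 1: $w_0>0$ on $F\cap U$.* By Lemma 3.4, $F$ is not a singleton. Choose an affine $t$ taking both signs on $F\cap U$. The set $G\cap U\cap\{t\ne0\}$ is dense in $G\cap U$. After changing the sign of $t$ if necessary, $w_0$ therefore does not lift to $G\cap U\cap\{t>0\}$. Then $W=U\cap\{t>0\}$ and $w=w_0$ satisfy (i) and (ii).

*Case 2: $w_0(x)=0$ for some $x\in F\cap U$.* Then $w_0$ is nonnegative and not identically zero on $F$, so $\dim F\ge1$. Suppose that $\dim F=1$. Then $F$ lies on a ray from $x$ along which $w_0$ strictly increases. Since $x\in C\cap U$, inconsistency gives $a_j(x)>0$ for some $j$. For large $M$, the function $a_j+Mw_0$ is positive on $F$, and so belongs to $N_{k+1}$. It does not vanish at $x\in G_{k+1}\cap U$, contrary to Lemma 4.1(i). Hence $\dim F\ge2$, and Lemma 3.6 provides $W$ and $w$ satisfying (i) and (ii).

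We turn to (iii). The system is inconsistent by (i), because $F=C\cap\{b_1\le0,\dots,b_k\le0\}$. Suppose that $(W;c_1,\dots,c_k)$ is inconsistent on $C$, with all $c_r\in\operatorname{cone}\{b_1,\dots,b_k,w\}$. For $i=1,\dots,k+1$, Lemma 2.1(i) gives a function $q_i\in\operatorname{cone}\{c_1,\dots,c_k\}$ that is nonnegative and not identically zero on $G_{i-1}\cap W$.

Fix $i\le k$, and write $q_i=\mu w+\sum_{r=1}^k\mu_rb_r$ with nonnegative coefficients. On $G$ this function equals $\mu w+\mu_kb_k$. It is nonnegative on $G\cap W\subset G_{i-1}\cap W$, so (ii) forces $\mu=0$. Thus $q_i\in K$, and $q_i$ vanishes on the nonempty set $F\cap W\subset G_{i-1}\cap W$. It follows that $q_i\ge0$ on all of $G_{i-1}$. Hence $q_i\in N_i$, and $q_i$ vanishes on $G_i$.

As in the proof of Lemma 4.1(iii), the functions $q_1,\dots,q_{k+1}$ are linearly independent. This is impossible, since they lie in the span of $c_1,\dots,c_k$. □

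We obtain the Helly-type theorem.

**Theorem 4.3.** *Let $C\subset\mathbb R^n$ be nonempty, closed and convex, and let $k\ge1$. The following are equivalent:*

(i) *$s(C)\le k$;*

(ii) *every system with $k+1$ functions that is inconsistent on $C$ is $k$-reducible;*

(iii) *every reduction chain of every system inconsistent on $C$ satisfies $G_k\cap U=\emptyset$.*

*Proof.* The implications (iii) ⇒ (i) ⇒ (ii) follow from the definitions. Lemma 4.2 gives (ii) ⇒ (iii). □

Next we identify the sets whose surrogate number is one.

**Theorem 4.4.** *Let $C\subset\mathbb R^n$ be nonempty, closed and convex. The following are equivalent:*

(i) *$s(C)=1$;*

(ii) *$T(C\cap U)$ is evenly convex for every open convex set $U$, every $p\ge1$ and every linear map $T\colon\mathbb R^n\to\mathbb R^p$;*

(iii) *$T(C\cap H)$ is evenly convex for every open halfspace $H$ and every linear map $T\colon\mathbb R^n\to\mathbb R^2$;*

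(iv) *$C$ satisfies* (P) *and* (L).

*Proof.* (i) ⇒ (ii). Assume $C\cap U\ne\emptyset$, and let $y\notin T(C\cap U)$. The set $U$ and the $2p$ functions $x\mapsto\pm(Tx-y)_j$ form an inconsistent system. Hence there is $\mu\in\mathbb R^p$ with $\langle\mu,Tx-y\rangle>0$ for all $x\in C\cap U$. This gives the required open halfspace.

(ii) ⇒ (iii) is immediate.

(iii) ⇒ (iv). Let $b,w$ be affine, with $b\ge0$ on $C$ and $w\ge0$ on $F=C\cap\{b=0\}$. Put $Z=F\cap\{w=0\}$. We claim that $w$ lifts to $C$ if $\dim Z\ge1$ or $\dim F\ge2$.

Otherwise, take $H$ and $w'$ from Lemma 3.6. The image of $C\cap H$ under $(b,w')$ omits the origin. It is a translate of a linear image, so it is evenly convex. Thus $\mu_1b+\mu_2w'>0$ on $C\cap H$ for some $\mu_1,\mu_2\in\mathbb R$. Evaluation on $F\cap H$ gives $\mu_2>0$. Therefore $w'+(|\mu_1|/\mu_2)b\ge0$ on $C\cap H$, a contradiction.

The claim contains (L). Now let $x$ be the midpoint of a nondegenerate segment in $C$. If $b$ and $w$ are as above and vanish at $x$, then both vanish on this segment. Hence $\dim Z\ge1$, and $w$ lifts. By Lemma 3.3, $C$ is polyhedral at $x$. This proves (P).

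(iv) ⇒ (i). If $s(C)>1$, some reduction chain satisfies $G_1\cap U\ne\emptyset$. Statements (i) and (ii) of Lemma 4.2 then contradict Lemma 3.5 for $G=C$. □

**Theorem 4.5.** *Every nonempty closed convex set $C\subset\mathbb R^n$ satisfies $s(C)\le\max\{1,\dim C-1\}$. For each $d\ge2$, there is a compact convex set $C_d\subset\mathbb R^d$ with $s(C_d)=d-1$.*

*Proof.* Let $G$ be a closed convex set of dimension at most two. At a non-extreme point $x$, the set $\operatorname{cone}(G-x)$ is a subspace or a closed halfplane. A face of dimension two is $G$ itself. Hence $G$ satisfies (P) and (L).

Put $k=\max\{1,\dim C-1\}$. If $s(C)>k$, some chain satisfies $G_k\cap U\ne\emptyset$, and Lemma 4.1 gives $\dim G_{k-1}\le2$. Then Lemma 4.2 contradicts Lemma 3.5 for $G=G_{k-1}$.

For sharpness, let $e_1,\dots,e_d$ be the standard basis of $\mathbb R^d$, and put

$$B_i=\{x\mid x_1=\dots=x_{i-1}=0,\ \|x-e_i\|\le1\},\qquad C_d=B_1+\dots+B_{d-1}.$$

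Each $B_i$ contains the origin, and its other points have positive $i$th coordinate. Examining the coordinates in order shows that $C_d\cap\{x_1\le0,\dots,x_{d-1}\le0\}=\{0\}$. Thus $(\{x_d>0\};x_1,\dots,x_{d-1})$ is inconsistent on $C_d$.

Any $d-2$ linear combinations of $x_1,\dots,x_{d-1}$ have a common zero $z\in\mathbb R^{d-1}\setminus\{0\}$. We may assume that the first nonzero coordinate $z_i$ is positive. For small $\varepsilon>0$, the point $\varepsilon(z,1)$ belongs to $B_i\subset C_d$. Its last coordinate is positive, and all the given combinations vanish at it. Hence $s(C_d)\ge d-1$. □

*Remark* 4.6. Conditions (P) and (L) are independent. A circular cone in $\mathbb R^3$ satisfies (L) but not (P). The proper exposed faces of $C_3$ are points and two discs, and $C_3$ is locally a halfspace at the relative interior points of these discs. Thus $C_3$ satisfies (P). It fails (L) because $s(C_3)=2$.

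## 5. Surrogate duality

A *description* of $C$ is a family $(g_i)_{i\in I}$ of real-valued convex functions, possibly infinite, with $C=\{x\mid\forall i\in I,\ g_i(x)\le0\}$. For admissible $h_1,\dots,h_m$ and $v\in V$, put

$$\Gamma(v)=\operatorname{cone}\bigl(\{a_1^v,\dots,a_m^v\}\cup\{g_i\mid i\in I\}\bigr).$$

We study the equation

$$\inf_{x\in A}f(x)=\inf_{v\in V}\ \sup_{\varphi_1,\dots,\varphi_k\in\Gamma(v)}\ \inf\{f(x)\mid x\in\mathbb R^n,\ \varphi_1(x)\le0,\dots,\varphi_k(x)\le0\}.\tag{5.1}$$

For $m=k=1$, with the suprema attained, this is the formula of [13, Theorem 5.1] under the conventions of Remark 3.1.

**Theorem 5.1.** *Let $C\subset\mathbb R^n$ be nonempty, closed and convex, and let $k,m\ge1$. The following are equivalent:*

(i) *$k\ge\min\{m,s(C)\}$;*

(ii) *for the description $d_C\le0$, equation* (5.1) *holds, with every supremum attained, for all admissible $h_1,\dots,h_m$ and all usc quasiconvex $f\colon\mathbb R^n\to[-\infty,\infty]$;*

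(iii) *for some description of $C$, equation* (5.1) *holds for all real-valued convex admissible $h_1,\dots,h_m$ with $A\ne\emptyset$ and all real-valued usc quasiconvex $f$.*

*Proof.* (i) ⇒ (ii). Fix $v\in V$, and put $\alpha=\inf_{A_v}f$ and $U=\{f<\alpha\}$. Every element of $\Gamma(v)$ is nonpositive on $A_v$, so the supremum in (5.1) is at most $\alpha$. By (3.1), it suffices to find $\varphi_1,\dots,\varphi_k\in\Gamma(v)$ with

$$U\cap\{\varphi_1\le0,\dots,\varphi_k\le0\}=\emptyset.\tag{5.2}$$

We may assume $U\ne\emptyset$. Take a reduction chain of the inconsistent system $(U;a_1^v,\dots,a_m^v)$. We have $G_k\cap U=\emptyset$, by Lemma 4.1(iii) if $k\ge m$, and by Theorem 4.3 if $k\ge s(C)$.

We use the standard exact penalty property of the distance function (compare [2]). If $c$ is affine and nonnegative on $C$, then $c+\|\nabla c\|d_C\ge0$ on $\mathbb R^n$.

Suppose that $b_1\ge0$ on $C$. Put $\varphi_1=b_1+(\|\nabla b_1\|+1)d_C$, and $\varphi_r=b_r$ for $r\ge2$. Then $\varphi_1\ge d_C$, so the inequalities $\varphi_r\le0$ define exactly $G_k$. This gives (5.2).

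Suppose instead that $b_1$ is negative somewhere on $C$. It is nonnegative on $C\cap U$, so it cannot have a zero there. Hence $U$ is disjoint from the nonempty convex set $C\cap\{b_1\le0\}$. Choose an affine $u$ that is negative on $U$ and nonnegative on that set. By Lemma 2.1(ii), $u+\mu b_1\ge0$ on $C$ for some $\mu\ge0$. Therefore $\varphi=\mu b_1+\lambda d_C$ satisfies $\varphi\ge-u$ on $\mathbb R^n$ for some $\lambda\ge0$. Thus $\varphi>0$ on $U$, and (5.2) holds with every $\varphi_r=\varphi$.

(ii) ⇒ (iii) is immediate.

(iii) ⇒ (i). Suppose that $k<m$ and $k<s(C)$. Take the system $(W;b_1,\dots,b_k,w)$ of Lemma 4.2. By repeating its last function, we obtain an inconsistent system $(W;a_1,\dots,a_m)$ that is not $k$-reducible.

Each $a_j$ is nonconstant and has a zero in $W$. For $b_1,\dots,b_k$, this follows from Lemma 4.1 and $F\cap W\neq\emptyset$. The function $w$ takes both signs on $W$, by Lemma 4.2(i) and (ii). Normalize so that $\|\nabla a_j\|=1$.

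Choose a real-valued convex function $p$ with $W=\{p<0\}$, for instance the gauge of $W$ about one of its points, minus one. Define

$$h_j=\max\{-a_j,p\},\qquad f(x)=\begin{cases}0,&x\in W,\\1,&x\notin W.\end{cases}$$

The $h_j$ are convex and admissible, and $f$ is usc and quasiconvex. Since $\{h_j<0\}=W\cap\{a_j>0\}$, inconsistency gives $A=C\setminus W$. This set is nonempty by Lemma 4.2(i), and $\inf_Af=1$.

The infimum of $a_j$ over $\{h_j<0\}$ is zero. Thus $v=(-\nabla a_1,\dots,-\nabla a_m)$ belongs to $V$, and $a_j^v=a_j$. Take any description of $C$ and any $\varphi_1,\dots,\varphi_k\in\Gamma(v)$. Dropping the terms involving the $g_i$, we obtain $c_r\in\operatorname{cone}\{a_1,\dots,a_m\}$ with $\varphi_r\le c_r$ on $C$. Since the system is not $k$-reducible, some $x\in C\cap W$ satisfies $c_r(x)\le0$ for all $r$. Hence the right-hand side of (5.1) is zero, and (iii) fails. □

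Taking $k=1$ and applying Theorem 4.4 answers the question of the introduction.

**Corollary 5.2.** *Let $C\subset\mathbb R^n$ be nonempty, closed and convex. Consider* (5.1) *with $k=1$, for all admissible reverse constraints and all usc quasiconvex objectives.*

(i) *If $m=1$, it holds for the description $d_C\le0$, with the suprema attained.*

(ii) *If $m\ge2$, it holds for some description if and only if $C$ satisfies* (P) *and* (L). *In that case the description $d_C\le0$ works for every $m$, with the suprema attained.*

We apply the criterion to some familiar sets. Call a closed convex set *strictly convex* if all its relative boundary points are extreme.

**Corollary 5.3.** *Let $C\subset\mathbb R^n$ be nonempty, closed and convex.*

(i) *If $C=C'\cap P$, where $P$ is a polyhedron and $C'$ is a closed convex set that is strictly convex or has dimension at most two, then $s(C)=1$.*

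(ii) *If $C$ is a cone, then $s(C)=1$ if and only if $C$ is polyhedral.*

(iii) *Let $n\ge3$. If $C$ is compact, has interior points, and has a unique supporting hyperplane at each boundary point, then $s(C)=1$ if and only if $C$ is strictly convex.*

*Proof.* (i) A strictly convex set satisfies (P) and (L), because its non-extreme points are relative interior points and its proper faces are singletons. Sets of dimension at most two were treated in Theorem 4.5. So $s(C')=1$. Given a system inconsistent on $C$, append the inequalities of $P$ and aggregate over $C'$. Deleting the appended terms does not decrease the aggregate on $P$, so the original system is $1$-reducible.

(ii) No nonzero point $b\in C$ is extreme. Hence (P) implies that each $C+\mathbb Rb=\operatorname{cone}(C-b)$ is closed, and Lemma 2.2 applies. The converse is (i) with $C'=\mathbb R^n$.

(iii) Suppose that $s(C)=1$ and that some boundary point is not extreme. By (P) and uniqueness of the supporting hyperplane, $C$ coincides with a halfspace near this point. Thus $C$ has an exposed face $F=C\cap\{b=0\}$ of dimension $n-1\ge2$. Choose an affine $w$ that is nonconstant on $F$ and has minimum zero there, attained at $x_0$. By (L), some hyperplane $\{w+Mb=0\}$ supports $C$ at $x_0$. It differs from $\{b=0\}$, a contradiction. The converse follows from (i). □

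*Remark* 5.4. The description matters even for $m=k=1$. In $\mathbb R^2$, take $g(x)=\|x\|-1$, $h(x)=x_1-1$ and $f(x)=x_1+x_2$. The optimal value is $1$. The inequality $\lambda(\|x\|-1)+\mu(1-x_1)\le0$ holds at the origin if $\mu\le\lambda$, and at $(1+\varepsilon,-2\varepsilon)$ for small $\varepsilon>0$ if $\mu>\lambda$. Hence no surrogate constraint gives the value $1$.

On the other hand, the proof of Theorem 5.1 works with $d_C$ replaced by any real-valued convex $g\ge0$ with zero set $C$, provided that each affine function nonnegative on $C$ is bounded below by $-\lambda g$ for some $\lambda\ge0$. For a finite description with a Slater point, the Lagrange multiplier theorem shows that $g=\sum_i\max\{g_i,0\}$ has this property.

*Remark* 5.5. The gap in the proof of Theorem 5.1 uses a discontinuous objective. If $C$ is compact and $k<\min\{m,s(C)\}$, the formula with attained suprema already fails for affine data. To see this, take the same system and put $h_j=-a_j$, so that $V$ is a singleton. Then $A\ne\emptyset$, since otherwise strong separation of $(a_1,\dots,a_m)(C)$ from $-\mathbb R^m_+$ would make the system $1$-reducible. Separation of $W$ from $A$ gives a linear $f$ with $f<\min_Af$ on $W$. Every choice of $k$ surrogate constraints admits a point of $W$, and so gives a value below $\min_Af$.

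*Remark* 5.6. The optimality condition in [13, Theorem 4.1] assumes the strong conical hull intersection property

$$N_F(x_0)=N_C(x_0)+\mathbb R_+\{-v\},\qquad F=\{x\in C\mid\langle v,x-x_0\rangle\ge0\},\tag{5.3}$$

for every $v$, where $N_C$ and $N_F$ denote normal cones. For $v\in N_C(x_0)$, this is the lifting condition of Lemma 3.3 with $b=\langle v,x_0-\cdot\rangle$. That assumption therefore forces $C$ to be polyhedral at $x_0$.

Surrogate duality tolerates exactly two kinds of failure. *A nonempty compact convex set $C$ has $s(C)=1$ if and only if* (5.3) *holds for all $x_0\in C$ and $v\in N_C(x_0)$, except possibly when $F$ is $\{x_0\}$ or a segment with endpoint $x_0$.* Indeed, the non-exceptional pairs are those for which $x_0$ is not extreme or $\dim F\ge2$. By Lemma 3.3, (5.3) for all pairs of the first kind is equivalent to (P). Since affine functions attain their minima on compact faces, (5.3) for all pairs of the second kind is equivalent to (L).
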